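# A Study on the Price of Differential Privacy in Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel algorithm publishes a function in every round, and later samples may depend on what it has published. This paper determines when such an algorithm can be differentially private at no cost in its minimax rate. Suppose the input space has metric entropy $O(r^{-p})$ in the kernel distance. Up to logarithms, the non-private regret $\sqrt T$ is attainable under $\epsilon$-differential privacy exactly when $p\le 2$, and under $(\epsilon,\delta)$-differential privacy exactly when $p\le4$. Beyond these thresholds we find the optimal exponents for the square and absolute losses, except for the square loss with $\delta=0$ and $p>4$. Over all Mercer kernels, the least squares regret is $\min\{T,(T^2\ln(1/\delta)/\epsilon^2)^{1/3}\}$ up to absolute constants, and it is attained by perturbing each output independently. The lower bounds allow the algorithm to publish arbitrary functions.

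**Keywords:** Online Learning, Differential Privacy, Output Perturbation, Metric Entropy, Minimax Regret

## 1. Introduction

Online kernel algorithms [1] revise a function after each sample, so publishing their iterates puts differential privacy [2] at risk. Nie and Wang [3] sought a private version for an arbitrary Mercer kernel by adding a scalar Laplace variable to each iterate. A scalar cannot suffice, because it leaves every difference $f(x)-f(x')$ exposed. Their analysis also treats only one output and the most recent sample. Their question therefore remains: for which kernels can the whole sequence of functions be published privately without slowing down learning?

Function-valued noise was introduced in [4], and dimension-free rates for batch learning appear in [5] [6] [7]. Private online convex optimization began with [8]. On streams that react to earlier outputs, tree aggregation gives regret $\tilde O(D^{1/4}\sqrt{T/\epsilon})$ in dimension $D$ [9], which is vacuous for a general kernel. On such streams, pure privacy can force linear regret for experts [10] and point functions [11]. For $\delta>0$, however, the basic lower bound of [10] has order $\min\{T,(\epsilon\ln T)^{-2}\}$, and every Littlestone class has regret $\tilde O(\sqrt T)$ at constant $\epsilon$ [12]. We know of no earlier lower bound for kernel regression that is polynomially above $\sqrt T$ when $\epsilon$ is constant and $\delta$ is inverse polynomial.

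Our main result, Theorem 4, gives the following exponents of $T$ in the minimax regret under entropy $O(r^{-p})$.

**Table 1.** Regret exponents. Without privacy, every entry is $1/2$.

| Privacy and loss | $p\le2$ | $2<p\le4$ | $p>4$ |
|---|---|---|---|
| $\delta>0$, square | $\frac12$ | $\frac12$ | $\frac{2p}{3p+4}$ |
| $\delta>0$, absolute | $\frac12$ | $\frac12$ | $\frac34-\frac1p$ |
| $\delta=0$, square | $\frac12$ | $\frac p{p+2}$ | between $\frac p{p+2}$ and $\frac{p-2}{p-1}$ |
| $\delta=0$, absolute | $\frac12$ | $1-\frac1p$ | $1-\frac1p$ |

## 2. Fundamental Principles

Let $X$ be a compact metric space and $K$ a Mercer kernel with $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover $X$ in the distance $\|K_x-K_{x'}\|_K$.

In round $t=1,\dots,T$, a randomized algorithm publishes a function $h_t:X\to\mathbb R$ and then receives $z_t=(x_t,y_t)\in X\times[-1,1]$. The function need not belong to $\mathcal H_K$. A *stream* is a sequence of measurable maps $a_t$, with $z_t=a_t(h_1,\dots,h_{t-1})$. Thus a sample may depend on earlier outputs but not on the current one. We use the privacy notion of [10].

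**Definition 1.** *An algorithm is $(\epsilon,\delta)$-differentially private if, for any two streams $a,a'$ that differ in one map and any event $\mathcal O$,*
$$\Pr_a\{(h_1,\dots,h_T)\in\mathcal O\}\le e^\epsilon\Pr_{a'}\{(h_1,\dots,h_T)\in\mathcal O\}+\delta .$$

For $\ell(v)=v^2$ or $\ell(v)=|v|$, the regret is
$$\mathrm{Reg}=\sum_{t=1}^T\ell(h_t(x_t)-y_t)-\inf_{\|f\|_K\le1}\sum_{t=1}^T\ell(f(x_t)-y_t).$$
Let $R_T(K)$ be the infimum over private algorithms of the supremum over streams of $\mathbb E\,\mathrm{Reg}$. Throughout,
$$T\ge8,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le T^{-3},\qquad \mu=\epsilon/\sqrt{\ln(1/\delta)},$$
with $\mu=0$ when $\delta=0$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln T$.

Our algorithm starts from a decomposition
$$\Big\|K_x-\sum_{l=1}^m r_l\varphi_l(x)\Big\|_K\le\frac1T\qquad(x\in X),\tag{1}$$
where $r_l>0$ and $\varphi_l$ is a Borel map taking at most $N_l$ values in the unit ball of $\mathcal H_K$. Let $E_l$ be the span of these values.

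Each level $l$ is given a family $\mathcal I_l$ of intervals in $\{1,\dots,T\}$, with every index in at most $M_l$ of them. There are three types of level.

- A *tree* level uses the dyadic intervals, and $M_l=J:=\lfloor\log_2T\rfloor+1$.
- A *fresh* level uses the initial segments, and $M_l=T$.
- An *idle* level uses no intervals and is omitted from (3) below.

As soon as an interval $I\in\mathcal I_l$ has ended, the algorithm computes
$$Z_{l,I}=\sum_{t\in I}g_t\varphi_l(x_t)+\frac{2\sqrt{M_l}}{\mu_l}\,\gamma_{l,I}.\tag{2}$$
The numbers $\mu_l\le1$ and the noise $\gamma_{l,I}\in E_l$ are specified in Section 3.

Put $S_{l,t}=\sum_{i<t}g_i\varphi_l(x_i)$. One entry of a fresh level, or a sum of at most $J$ entries of a tree level, gives a perturbed sum $S_{l,t}+b_{l,t}$, with $b_{l,1}=0$. For step sizes $\eta_l>0$, define
$$u_t(x)=-\sum_l\eta_lr_l\langle S_{l,t}+b_{l,t},\varphi_l(x)\rangle_K,\qquad g_t=\tfrac14\psi'(u_t(x_t)-y_t).\tag{3}$$
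The published function $h_t$ is $u_t$ truncated to $[-1,1]$.

For the absolute loss, $\psi(v)=|v|$ and $\psi'=\operatorname{sign}$. For the square loss, $\psi(v)=v^2$ on $[-2,2]$ and $\psi(v)=4|v|-4$ elsewhere. In both cases $|g_t|\le1$.

A single fresh level is output perturbation in the spirit of [3], with function-valued noise and with the gradient evaluated at the perturbed function. Tree levels come from [13] [14] and are used as in [9]. Chaining decompositions such as (1) appear in online regression [15] and private query release [16].

## 3. Differential Privacy Analysis

Gaussian noise does not give pure privacy, but a small modification of it does. We use a Lipschitz envelope of the log-density, an idea related to [17]. Its total mass is controlled by the following inequality, in which $\gamma$ denotes a standard Gaussian vector.

**Lemma 1** (Vitale [18])**.** *For a compact convex set $F\subset\mathbb R^D$,*
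$$\mathbb E\exp\sup_{v\in F}\big(\langle\gamma,v\rangle-|v|^2/2\big)\le\exp\Big(\mathbb E\sup_{v\in F}\langle\gamma,v\rangle\Big).$$

**Lemma 2.** *Let $F$ be the symmetric convex hull of at most $N$ vectors in the unit ball of $\mathbb R^D$, and let $\Gamma=2\sqrt{2\ln(2N)}+2+\ln T$. There is a density $q$ within total variation distance $1/T$ of the standard Gaussian such that*
$$q(z+cv)\le e^{c\Gamma}q(z)\qquad(z\in\mathbb R^D,\ v\in F,\ c\ge0).$$

*Proof.* Let $\phi$ be the Gaussian density and $\|\cdot\|_F$ the gauge of $F$, which is infinite outside the span of $F$. Define
$$\bar q(z)=\sup_v\phi(z-v)e^{-\Gamma\|v\|_F}=\phi(z)e^{\Psi(z)},\qquad \Psi(z)=\sup_v\big(\langle z,v\rangle-|v|^2/2-\Gamma\|v\|_F\big).$$
The triangle inequality gives the stated ratio bound for $\bar q$. Since $\bar q\ge\phi$, it suffices to prove $\int\bar q\le1+1/T$ and normalize.

Put $G(z)=\max_{u\in F}\langle z,u\rangle$ and $w=\mathbb EG(\gamma)\le\sqrt{2\ln(2N)}$. If $u\in F$ and $j\le\|v\|_F<j+1$, then $v+u\in(j+2)F$ and
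$$-|v|^2/2-\Gamma\|v\|_F\le-|v+u|^2/2+\tfrac12-(\Gamma-1)j,$$
because $|v|\le\|v\|_F$. Lemma 1 and $\Gamma\ge w+2$ now give
$$\mathbb Ee^{\Psi(\gamma)+G(\gamma)}\le\sum_{j\ge0}e^{(j+2)w+1/2-(\Gamma-1)j}\le e^{2w+1}.$$
Finally, $\Psi(z)=0$ whenever $G(z)\le\Gamma$. Hence $\int\bar q\le1+e^{2w+1-\Gamma}\le1+1/T$. □

The arrays $\gamma_l=(\gamma_{l,I})_{I\in\mathcal I_l}$ are drawn independently before the first round, as follows.

- If $\delta>0$, then $\gamma_l$ is standard Gaussian and $\mu_l=\mu/(2\sqrt m)$.
- If $\delta=0$, let $F_l$ be the symmetric convex hull of the at most $TN_l$ vectors $M_l^{-1/2}(\mathbf 1\{t\in I\}\varphi_l(x))_{I\in\mathcal I_l}$, each of which has norm at most one. Then $\gamma_l$ has the density $q_l$ given by Lemma 2, and
$$\mu_l=\frac{\epsilon}{m\Gamma_l},\qquad\Gamma_l=2\sqrt{2\ln(2TN_l)}+2+\ln T.\tag{4}$$

**Theorem 1.** *Algorithm (2)–(3) is $(\epsilon,\delta)$-differentially private.*

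*Proof.* The outputs are functions of the array $Z=(Z_{l,I})$, so it suffices to prove that $Z$ is private. For a given stream, each exact sum in (2) is a function of entries computed earlier.

Take two streams that differ only in round $t_0$, and evaluate these functions at the same array $Z$. The pairs $(x_t,g_t)$ agree for all $t\ne t_0$. The exact sums therefore differ only when $t_0\in I$, and then by the same vector $g\varphi_l(x)-g'\varphi_l(x')$, with $|g|,|g'|\le1$.

Suppose $\delta>0$. In units of the noise, at most $M_l$ fixed entries of level $l$ are shifted, each by at most $\mu_l/\sqrt{M_l}$. A Gaussian shift of length $\Delta$ has Rényi divergence $\lambda\Delta^2/2$ of order $\lambda>1$, and such bounds add under adaptive composition [19]. The total is at most $\lambda\rho$, where $\rho=\sum_l\mu_l^2/2\le\mu^2/8$. By [19, Proposition 1.3], this implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy. The first parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$.

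Suppose $\delta=0$. The noise is recovered from $Z$ by subtracting from each entry a function of earlier entries and rescaling. Such subtractions preserve Lebesgue measure. Hence $Z$ has density $C_0\prod_lq_l(\gamma_l(Z))$, where $C_0$ does not depend on the stream. For the two streams, the values $\gamma_l(Z)$ differ by an element of $\mu_lF_l$. By Lemma 2, the ratio of densities is at most $\exp(\sum_l\mu_l\Gamma_l)\le e^\epsilon$. □

## 4. Error Analysis

The analysis may assume Gaussian noise. Indeed $|\mathrm{Reg}|\le4T$, so replacing the densities $q_l$ by Gaussians changes the expected regret by at most $8m$.

The function $\psi$ is convex, agrees with $\ell$ on $[-2,2]$, and satisfies $\ell(h_t(x_t)-y_t)\le\psi(u_t(x_t)-y_t)$. For $\|f\|_K\le1$ it follows that
$$\ell(h_t(x_t)-y_t)-\ell(f(x_t)-y_t)\le4g_t\,(u_t(x_t)-f(x_t)).$$
Expanding $\|S_{l,T+1}\|_K^2$ gives
$$\sum_tg_t\langle-\eta_lS_{l,t}-f,\varphi_l(x_t)\rangle_K\le\frac{\eta_lT}2-\frac{\eta_l}2\|S_{l,T+1}\|_K^2+\|S_{l,T+1}\|_K\le\frac{\eta_lT}2+\frac1{2\eta_l}.$$
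Together with (1), this yields the decomposition $\mathbb E\,\mathrm{Reg}\le4+4\sum_l\mathcal E_l$. Here $\mathcal E_l=r_lT$ for an idle level, and otherwise
$$\mathcal E_l=\frac{r_l}{2\eta_l}+\frac{r_l\eta_lT}2+\sum_t\mathbb E\,g_t\zeta_{l,t},\qquad\zeta_{l,t}=-\eta_lr_l\langle b_{l,t},\varphi_l(x_t)\rangle_K.\tag{5}$$

At a tree level, $x_t$ may depend on $b_{l,t}$, so we take a maximum over inputs. The noise has standard deviation at most $2J/\mu_l$ in every direction, whence
$$\mathbb E\max_x|\langle b_{l,t},\varphi_l(x)\rangle_K|\le B_l:=\frac{2J}{\mu_l}\sqrt{2\ln(2N_l)}.$$
Since $B_l\ge1$, the choice $\eta_l=(TB_l)^{-1/2}$ gives $\mathcal E_l\le2r_l\sqrt{TB_l}$.

At a fresh level, condition on all the noise except $b_{l,t}$. This fixes $z_t$ and $u_t(x_t)-\zeta_{l,t}$. The variable $\zeta_{l,t}$ remains centered Gaussian, with standard deviation at most $\tau=2\eta_lr_l\sqrt T/\mu_l$.

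For the absolute loss, $\mathbb Eg_t\zeta_{l,t}\le\tau$. Taking $\eta_l=\mu_l^{1/2}T^{-3/4}$ gives $\mathcal E_l\le3r_lT^{3/4}\mu_l^{-1/2}$.

For the square loss, $g_t$ is a $\frac12$-Lipschitz function of $\zeta_{l,t}$, so $\mathbb Eg_t\zeta_{l,t}\le\tau^2/2$. Take $\eta_l=(\mu_l^2/(r_lT^2))^{1/3}$ and put $\Delta_l=(r_l^2T/\mu_l)^{2/3}$. The three terms of (5) are then at most $\Delta_l/2$, $\sqrt{\Delta_l}/2$ and $2\Delta_l$.

Choosing the best type for each level proves the following bound.

**Theorem 2.** *There is an absolute constant $C$ such that, for every decomposition (1),*
$$R_T(K)\le C\sum_{l=1}^m\Big(1+\min\Big\{r_l\sqrt{TJ/\mu_l}\,(\ln 2N_l)^{1/4},\ \Delta_l,\ r_lT\Big\}\Big),\tag{6}$$
*where $\Delta_l=(r_l^2T/\mu_l)^{2/3}$ for the square loss and $\Delta_l=r_lT^{3/4}\mu_l^{-1/2}$ for the absolute loss.*

Two decompositions will be used. Set $P_0=0$. For $l\ge1$, set $P_l(x)=K_{x'}$, where $x'$ is the first nearest center in a minimal $2^{-l}$-cover.

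- The *one-level decomposition* has $m=1$, $r_1=1$ and $\varphi_1=P_{\lceil\log_2T\rceil}$.
- The *chained decomposition* has $m=\lceil\log_2T\rceil$, $r_l=3\cdot2^{-l}$, $\varphi_l=(P_l-P_{l-1})/r_l$ and $N_l=\mathcal N(2^{-l})^2$.

If the samples are fixed in advance, the maximum over inputs at a tree level is unnecessary. For $\delta>0$, one tree level then gives regret $O(\sqrt{T\ln T/\mu})$ for every kernel. The larger exponents in the first two rows of Table 1 are therefore caused by the stream's dependence on earlier outputs.

## 5. Lower Bound Analysis

The hard stream mixes genuine inputs with decoys drawn from their posterior law given the earlier outputs. A function can separate the two only by revealing new information, and privacy limits the total information revealed.

Forcing new information in every round is an idea found in [10] [20] [21]. The correlated inputs are modeled on fingerprinting codes [22], and repeating them to capture the dependence on $\delta$ follows [23]. We write $\mathsf I$ for mutual information in nats.

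**Lemma 3.** *Let $\theta,\xi_1,\dots,\xi_\nu$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $V_i=\operatorname{sign}(\theta+\xi_i)$ coordinatewise. Let $Y$ be the output of a channel applied to $(V_1,\dots,V_\nu)$ that is $(\epsilon',\delta')$-private under a change of one $V_i$. If $\delta'd\le1/2$, then for every $i$,*
$$\mathsf I(\theta,V_i;Y)\le2\nu^2(\epsilon'+2).$$

*Proof.* Condition on $\theta$. Let $\pi$ be the law of $V_i$, let $P_v$ be the law of $Y$ given $V_i=v$, and put $\bar P=\sum_v\pi(v)P_v$. The other inputs are conditionally independent of $V_i$, so $P_v(A)\le e^{\epsilon'}\bar P(A)+\delta'$ for every event $A$.

For $A=\{dP_v/d\bar P>2e^{\epsilon'}\}$, this gives $P_v(A)\le2\delta'$. Also $dP_v/d\bar P\le1/\pi(v)$. Thus
$$\mathrm{KL}(P_v\|\bar P)\le\epsilon'+\ln2+2\delta'\ln(1/\pi(v)).$$
The entropy of $\pi$ is at most $d\ln2$, so averaging gives
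$$\mathsf I(V_i;Y\mid\theta)\le\epsilon'+2.\tag{7}$$

Let $p(y|\theta)$ be the conditional density of $Y$ with respect to its marginal law. It is the Gaussian average of a bounded function of $(\theta+\xi_i)_{i\le\nu}$. Differentiating the Gaussian density gives
$$\nabla_\theta\ln p(Y|\theta)=\sum_i\mathbb E[\xi_i\mid\theta,Y].$$
The logarithmic Sobolev inequality [24] states that $\mathbb E[p\ln p]\le\frac12\mathbb E[|\nabla p|^2/p]$ for a smooth density $p$ relative to the standard Gaussian. Applying it for each $y$ and integrating,
$$\mathsf I(\theta;Y)\le\frac12\,\mathbb E\Big|\sum_i\mathbb E[\xi_i\mid\theta,Y]\Big|^2\le\frac\nu2\sum_i\mathbb E\big|\mathbb E[\xi_i\mid\theta,Y]\big|^2.$$
A law with mean $v$ has divergence at least $|v|^2/2$ from the standard Gaussian. The $i$-th expectation on the right is therefore at most $2\mathsf I(\xi_i;Y\mid\theta)=2\mathsf I(V_i;Y\mid\theta)$. Hence $\mathsf I(\theta;Y)\le\nu^2(\epsilon'+2)$, and adding (7) completes the proof. □

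For $0<r\le1$, define the finite set
$$Q(r,d)=\{0\}\cup\big\{[j,v]:=r\,e_j\otimes v/\sqrt d\ :\ 1\le j\le2^d,\ v\in\{-1,1\}^d\big\},$$
where the $e_j$ are orthonormal. Put $\Phi(n)=4+2n\epsilon+576n^2\mu^2$.

**Lemma 4.** *Let $K$ be the linear kernel on a compact subset of a Hilbert unit ball that contains $Q(r,d)$. Suppose the integer $1\le n\le T$ satisfies*
$$\max\{128\Phi(n),\log_2T\}\le d\le T/4.$$
*Then $R_T(K)\ge r\sqrt{Tn}/400-\Phi(n)$ for the square loss, and $R_T(K)\ge r\sqrt{Tn}/800$ for the absolute loss.*

*Proof.* Fix a private algorithm and restrict its outputs to $Q(r,d)$. It suffices to construct a random stream with the stated expected regret. With $L=\ln(1/\delta)\in[6,\infty]$, set
$$k=\lceil T/n\rceil,\qquad\kappa=\min\{n,\lfloor L/(6\epsilon)\rfloor\},\qquad\nu=\lceil n/\kappa\rceil,\qquad\alpha=\frac r{16\sqrt k}.$$
Since $k\le2T/n$, we have $\alpha T\ge r\sqrt{Tn}/23$. Let $y_*=1$ for the square loss and $y_*=\alpha$ for the absolute loss.

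*Step 1: the stream.* For each $j\le k$, independently draw $\theta_j,V_{j,1},\dots,V_{j,\nu}$ as in Lemma 3. For each round, independently draw $(j_t,i_t,s_t,\omega_t)$ uniformly from $\{1,\dots,k\}\times\{1,\dots,\nu\}\times\{-1,1\}\times[0,1]$. Call these latter variables the *schedule*. Let $Y_t$ consist of the outputs and the schedule through round $t$.

Use $\omega_t$ to draw a decoy $W_t$ from a fixed version of the conditional law of $V_{j,i}$ given $Y_{t-1}$, at $(j,i)=(j_t,i_t)$. This recursion is well defined, because that law involves only earlier rounds.

Call round $t$ *active* if the triple $(j_t,i_t,+1)$ has occurred fewer than $\kappa$ times before it. Set
$$z_t=\begin{cases}([j_t,V_{j_t,i_t}],\ y_*)&\text{if the round is active and }s_t=1,\\([j_t,W_t],\ -y_*)&\text{if the round is active and }s_t=-1,\\(0,0)&\text{otherwise.}\end{cases}$$
The indicator $A_t$ of an active round depends only on the schedule. Markov's inequality gives $\Pr\{A_t=0\}\le T/(2k\nu\kappa)\le1/2$.

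*Step 2: total information.* Fix the schedule and all the vectors $V_{j,i}$. This fixes a deterministic stream. Changing one $V_{j,i}$ changes at most $\kappa$ of its maps, since decoys are functions of the outputs and the schedule alone.

Applying Definition 1 at most $\kappa$ times, and averaging over the schedule and the other blocks, shows that the channel from $(V_{j,i})_{i\le\nu}$ to $Y_T$ is $(\kappa\epsilon,\delta')$-private with $\delta'=\kappa e^{\kappa\epsilon}\delta$. Here $\delta'd\le T^2\delta^{5/6}\le1/2$. By Lemma 3,
$$\mathsf I(\theta_j,V_{j,i};Y_T)\le2\nu^2(\kappa\epsilon+2)\le\Phi(n).\tag{8}$$
For the last inequality, either $\kappa=n$ and $\nu=1$, or else $\nu\le24n\epsilon/L$ and $\kappa\epsilon+2\le L/2$.

Let $\iota_t$ be the average over $(j,i)$ of $\mathsf I(V_{j,i};h_t\mid Y_{t-1})$. The chain rule and (8) give
$$\sum_t\iota_t\le\Phi(n).\tag{9}$$

*Step 3: a good comparator.* Let $U_j=\operatorname{sign}\theta_j$, and let $f$ be the linear functional given by $(\alpha/r)\sum_{j\le k}e_j\otimes U_j/\sqrt d$. Then $\|f\|_K\le1$ and $f([j,v])=\alpha\langle U_j,v\rangle/d\in[-\alpha,\alpha]$ for $j\le k$.

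Each coordinate of $V_{j,i}$ agrees with that of $U_j$ with probability $3/4$. Hence $\mathbb E[A_t\langle U_{j_t},V_{j_t,i_t}\rangle]\ge d/4$.

Next let $H\in[-1,1]^d$ be any function of $Y_{t-1}$. As in [25], the variational formula for divergence and Hoeffding's lemma give $\lambda\mathbb E\langle U_j,H\rangle\le\mathsf I(\theta_j;Y_T)+\lambda^2d/2$ for every $\lambda>0$. By (8),
$$\mathbb E\langle U_j,H\rangle\le\sqrt{2d\Phi(n)}\le d/8.$$
Given $(j_t,i_t)=(j,i)$, apply this to $H=A_t\,\mathbb E[V_{j,i}\mid Y_{t-1}]$. It follows that $\mathbb E[A_t\langle U_{j_t},W_t\rangle]\le d/8$. Therefore
$$\mathbb E[A_ts_tf(x_t)]\ge\alpha/16.\tag{10}$$

*Step 4: the algorithm's gain.* The comparator has zero loss in inactive rounds, so these rounds may be discarded. Condition on $Y_{t-1}$ and on $(j_t,i_t)=(j,i)$, which together determine $A_t$.

Let $P_+$ be the law of $(h_t,V_{j,i})$ and $P_-$ the law of $(h_t,W_t)$, with densities $p_\pm$ relative to a common measure. By construction, $P_-$ is the product of the marginals of $P_+$. Thus $\mathrm{KL}(P_+\|P_-)$ has mean $\iota_t$. The sign $s_t$ is independent of both pairs. For a pair $(h_t,v)$, write $h=h_t([j,v])$.

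For the square loss, the excess loss in an active round is
$$\big(2s_tf(x_t)-f(x_t)^2\big)-\big(2s_th_t(x_t)-h_t(x_t)^2\big).$$
Maximizing pointwise in $h$ bounds the conditional mean of the second bracket:
$$\frac12\int\big[2h(p_+-p_-)-h^2(p_++p_-)\big]\le\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(P_+\|P_-).$$
By (9), (10) and $\alpha\le1/16$,
$$\mathbb E\,\mathrm{Reg}\ge T(\alpha/8-\alpha^2)-\Phi(n)\ge\alpha T/16-\Phi(n).$$

For the absolute loss, let $\bar h_t$ be $h_t$ truncated to $[-\alpha,\alpha]$. The excess loss in an active round is at least $s_tf(x_t)-s_t\bar h_t(x_t)$. By Pinsker's inequality, the conditional mean of $s_t\bar h_t(x_t)$ is at most $\alpha\sqrt{\mathrm{KL}(P_+\|P_-)/2}$. Since $\Phi(n)\le T/512$, inequalities (9) and (10) and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{Reg}\ge\alpha T/16-\alpha\sqrt{T\Phi(n)/2}\ge\alpha T/32.$$
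Substituting $\alpha T\ge r\sqrt{Tn}/23$ proves both claims. □

The first consequence is that independent output perturbation is optimal when nothing is assumed about the kernel.

**Theorem 3.** *For $T$ larger than an absolute constant, the following hold up to absolute constant factors:*
$$\sup_KR_T(K)\asymp\begin{cases}\min\{T,(T/\mu)^{2/3}\}&\text{for the square loss,}\\\min\{T,T^{3/4}\mu^{-1/2}\}&\text{for the absolute loss.}\end{cases}$$
*The supremum is over all Mercer kernels with $K(x,x)\le1$ on compact metric spaces. When $\delta=0$, both expressions equal $T$.*

*Proof.* The zero function has regret at most $T$. For $\delta>0$, the other upper bounds follow from (6) with the one-level decomposition.

For the lower bounds, take $X=Q(1,\lfloor T/4\rfloor)$ and a small absolute constant $c>0$. Note that $\Phi(n)\le6n+576n^2\mu^2$.

For the absolute loss, choose $n=\lfloor c\min\{T,\sqrt T/\mu\}\rfloor$. Then $\Phi(n)\le(6c+576c^2)T\le T/1024$.

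For the square loss, choose $n=\lfloor c\min\{T,T^{1/3}\mu^{-4/3}\}\rfloor$. Then
$$\Phi(n)\le(6\sqrt c+576c^{3/2})\sqrt{Tn}\le\sqrt{Tn}/1024.$$
In both cases Lemma 4 applies and gives regret at least a constant multiple of $\sqrt{Tn}$. □

We can now prove the main result.

**Theorem 4.** *Fix $p>0$ and $\epsilon\in(0,1]$. Let either $\delta=0$, or $\delta=T^{-\beta}$ with $\beta\ge3$ fixed. Let $e$ be the corresponding entry of Table 1.*

*(a) If $\ln\mathcal N(r)\le Ar^{-p}$ for some constant $A$ and all $0<r\le1$, then $R_T(K)=\tilde O(T^e)$.*

*(b) There is one such kernel $K_p$, independent of $T$, with $R_T(K_p)=\tilde\Omega(T^e)$.*

*In the entry with two values, (a) holds with the larger and (b) with the smaller. Without privacy, both statements hold with $e=1/2$.*

*Proof.* (a) Apply (6) to the chained decomposition, which has $O(\ln T)$ levels. At a level with $r_l=r$, we have $\ln N_l=O(r^{-p})$. Moreover $1/\mu_l=\tilde O(1)$ if $\delta>0$, while (4) gives $1/\mu_l=\tilde O(r^{-p/2})$ if $\delta=0$.

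Suppose $\delta>0$. Up to logarithms, a tree level costs $r^{1-p/4}\sqrt T$, which settles $p\le4$. A fresh level costs $r^{4/3}T^{2/3}$ for the square loss and $rT^{3/4}$ for the absolute loss. For $p>4$, use tree levels when $r\ge r_*$ and fresh levels otherwise. Taking $r_*=T^{-2/(3p+4)}$ for the square loss gives $T^{2p/(3p+4)}$. Taking $r_*=T^{-1/p}$ for the absolute loss gives $T^{3/4-1/p}$.

Suppose $\delta=0$. A tree level costs $r^{1-p/2}\sqrt T$, which settles $p\le2$. An idle level costs $rT$, and for the square loss a fresh level costs $r^{(4-p)/3}T^{2/3}$. The remaining cases are as follows.

- For the absolute loss and $p>2$, use tree levels above $T^{-1/p}$ and idle levels below. This gives $T^{1-1/p}$.
- For the square loss and $2<p\le4$, use tree levels above $T^{-1/(p+2)}$ and fresh levels below. This gives $T^{p/(p+2)}$.
- For the square loss and $p>4$, use fresh levels above $T^{-1/(p-1)}$ and idle levels below. This gives $T^{(p-2)/(p-1)}$.

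Without privacy, (5) with one level and no noise gives $O(\sqrt T)$.

(b) Put $d_l=\lceil2^{lp}\rceil$ for $l\ge1$. Place the sets $Q(2^{-l},d_l)$ in mutually orthogonal subspaces of $\ell^2$, and let $K_p$ be the linear kernel on their union. The union is compact, and
$$\mathcal N(r)\le1+\sum_{l:\,2^{-l}>r}4^{d_l},$$
so $\ln\mathcal N(r)=O(r^{-p})$. The ratios $d_{l+1}/d_l$ are bounded. We can therefore choose $d=d_l$ within a constant factor above or below any large target, and the corresponding radius satisfies $r\ge d^{-1/p}$.

First choose $d\asymp\ln T$ with $2^d\ge T$. Present $T$ orthogonal points of norm $r$ with independent uniform labels $\pm1$. Every algorithm, private or not, has expected loss at least $T$. Some $f$ in the unit ball satisfies $f(x_t)=ry_t/\sqrt T$ for all $t$. For either loss, the regret is thus at least $r\sqrt T=\tilde\Omega(\sqrt T)$. This proves all entries equal to $1/2$.

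For the other entries, let $c>0$ be a small constant. If $\delta>0$, take $n=\lfloor c\sqrt d\rfloor$, so that $\Phi(n)\le582c^2d$. If $\delta=0$, take $n=\lfloor cd\rfloor$, so that $\Phi(n)\le6cd$. With the choices of $d$ below, the hypotheses of Lemma 4 hold for large $T$.

For the absolute loss, take $d\asymp T$ with $d\le T/4$. Then $r\sqrt{Tn}$ has order at least $T^{3/4-1/p}$ if $\delta>0$, and $T^{1-1/p}$ if $\delta=0$.

For the square loss, take $d$ within a constant factor below $T^{2p/(3p+4)}$ if $\delta>0$, and below $T^{p/(p+2)}$ if $\delta=0$. In both cases $r\sqrt{Tn}\ge\sqrt{c/2}\,d$. For small $c$, the term $r\sqrt{Tn}/400$ is at least $2\Phi(n)$, so Lemma 4 gives regret $\Omega(d)$. □

## 6. Conclusion

The cost of privacy in online kernel learning is governed by the entropy of the input space. Up to logarithms, pure privacy preserves the minimax rate exactly for $p\le2$, and approximate privacy preserves it exactly for $p\le4$ (Theorem 4). With no entropy condition, independent output perturbation is optimal up to constants for $\delta>0$, while pure privacy forces linear regret (Theorem 3).

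One exponent is not determined here: for the square loss with $\delta=0$ and $p>4$, it lies between $p/(p+2)$ and $(p-2)/(p-1)$. The results are minimax over classes of kernels, so an individual kernel may admit smaller regret.

## References

[1] Smale, S. and Yao, Y. (2006) Online Learning Algorithms. *Foundations of Computational Mathematics*, **6**, 145-170.

[2] Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006) Calibrating Noise to Sensitivity in Private Data Analysis. *TCC*, 265-284.

[3] Nie, W.L. and Wang, C. (2017) A Study on Differential Private Online Learning. *Journal of Computer and Communications*, **5**, 28-33.

[4] Hall, R., Rinaldo, A. and Wasserman, L. (2013) Differential Privacy for Functions and Functional Data. *JMLR*, **14**, 703-727.

[5] Jain, P. and Thakurta, A. (2014) (Near) Dimension Independent Risk Bounds for Differentially Private Learning. *ICML*.

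[6] Arora, R., Bassily, R., Guzmán, C., Menart, M. and Ullah, E. (2022) Differentially Private Generalized Linear Models Revisited. arXiv:2205.03014.

[7] Lee, B., Park, C. and Ahn, J. (2025) Optimal Differentially Private Kernel Learning with Random Projection. arXiv:2507.17544.

[8] Jain, P., Kothari, P. and Thakurta, A. (2012) Differentially Private Online Learning. *COLT*.

[9] Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A. and Xu, Z. (2021) Practical and Private (Deep) Learning without Sampling or Shuffling. *ICML*.

[10] Asi, H., Feldman, V., Koren, T. and Talwar, K. (2023) Private Online Prediction from Experts: Separations and Faster Rates. *COLT*. arXiv:2210.13537.

[11] Li, B., Wang, W. and Ye, P. (2024) The Limits of Differential Privacy in Online Learning. arXiv:2411.05483.

[12] Li, B., Wang, W. and Ye, P. (2025) Private Online Learning against an Adaptive Adversary: Realizable and Agnostic Settings. arXiv:2510.00574.

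[13] Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010) Differential Privacy under Continual Observation. *STOC*.

[14] Chan, T.-H.H., Shi, E. and Song, D. (2011) Private and Continual Release of Statistics. *ACM Transactions on Information and System Security*, **14**.

[15] Gaillard, P. and Gerchinovitz, S. (2015) A Chaining Algorithm for Online Nonparametric Regression. *COLT*.

[16] Błasiok, J., Bun, M., Nikolov, A. and Steinke, T. (2019) Towards Instance-Optimal Private Query Release. *SODA*.

[17] Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018) Private Algorithms Can Always Be Extended. arXiv preprint.

[18] Vitale, R.A. (1996) The Wills Functional and Gaussian Processes. *Annals of Probability*, **24**, 2172-2178.

[19] Bun, M. and Steinke, T. (2016) Concentrated Differential Privacy: Simplifications, Extensions, and Lower Bounds. *TCC*. arXiv:1605.02065.

[20] Bun, M., Steinke, T. and Ullman, J. (2017) Make Up Your Mind: The Price of Online Queries in Differential Privacy. *SODA*.

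[21] Bun, M., Gaboardi, M. and Wagaman, C. (2026) Separating Oblivious and Adaptive Differential Privacy under Continual Observation. arXiv:2603.11029.

[22] Bun, M., Ullman, J. and Vadhan, S. (2014) Fingerprinting Codes and the Price of Approximate Differential Privacy. *STOC*.

[23] Steinke, T. and Ullman, J. (2016) Between Pure and Approximate Differential Privacy. *Journal of Privacy and Confidentiality*, **7**.

[24] Gross, L. (1975) Logarithmic Sobolev Inequalities. *American Journal of Mathematics*, **97**, 1061-1083.

[25] Russo, D. and Zou, J. (2016) Controlling Bias in Adaptive Data Analysis Using Information Theory. *AISTATS*.
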